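# A SHORT CONVERGENCE ANALYSIS OF THE SMOOTHED PENALTY METHOD FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Aybat and Iyengar for their smoothed penalty algorithm (SPA), which solves $\min\{\|x\|_1: Ax=b\}$ when $A$ has full row rank. With their multiplier sequence, which depends on a parameter $\delta\in(0,1)$, and for $\epsilon$ below an explicit threshold, SPA finds an $\epsilon$-feasible, $\epsilon$-optimal point in $\mathcal O(\epsilon^{-\frac32(1+\delta)})$ Nesterov updates. The proof bounds the objective error from above by the stopping test and from below by a projection onto the feasible set. It uses neither duality nor optimality conditions, and it quotes only Nesterov's theorems on smoothing and on the inner solver. Below a second threshold, the same argument gives $\mathcal O(\epsilon^{-\frac32})$ updates for the unchanged algorithm.

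**1. Introduction.** This paper concerns the basis pursuit problem

$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{subject to}\quad Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. In compressed sensing, (1.1) recovers a sparse signal from few measurements [5, 7]. The matrix is usually too large to factor, so one looks for methods that iterate using only products with $A$ and $A^T$. Let $x^*$ be an optimal solution. We call $x$ *$\epsilon$-feasible* if $\|Ax-b\|_2\le\epsilon$, and *$\epsilon$-optimal* if $|\,\|x\|_1-\|x^*\|_1|\le\epsilon$.

Aybat and Iyengar [1] introduced SPA, which applies Nesterov's method [9] to smoothed versions of $\lambda\|x\|_1+\|Ax-b\|_2$ while $\lambda$ decreases to zero. They prove convergence [1, Theorem 2.1] and, as their main result, a complexity bound [1, Theorem 2.5]. Their convergence proof treats the two inner stopping tests along separate subsequences and constructs a Karush-Kuhn-Tucker point. Their complexity proof converts both tests into a gradient bound, deduces that the iterate lies where the penalty is quadratic, and then bounds the objective from below using two primal-dual pairs of problems. We know of no other proof of these theorems. The analysis of a related augmented Lagrangian method in [2] is similar in structure, and Zuo, Lin, Liu and Xu [13, Proposition 2.1] also derive feasibility from a gradient bound when they use the same penalty on nonconvex problems.

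The tools we use instead are classical. Moving a point to the feasible set, at a price controlled by the Lipschitz constant of the objective, is the argument behind Clarke's exact penalty principle [6, Proposition 2.4.3]; see [4] for its history. Tatarenko and Nedić [10] use projections in this way with Huber-type penalties. The results closest to our Lemma 2.1 are those of Beck [3, Theorem 3.60] for an unsmoothed penalty, and of Tran-Dinh, Fercoq and Cevher [12, Lemma 1] and Tran-Dinh [11, Lemma 1] for quadratic-type penalties. These extract both objective error and infeasibility from one bound on a penalized value, by means of an optimal Lagrange multiplier. In the quadratic case they also solve a quadratic inequality.

Our observation is that an estimate of this kind is all that SPA needs. The proof in [1] already bounds the penalized value under both tests, but it then discards the penalty term. We keep that term and replace it by a linear lower bound. This leaves two linear inequalities in the objective error and the residual, and it becomes irrelevant whether the iterate lies where the penalty is quadratic.

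The paper contributes the following.

(a) One two-sided inequality, Lemma 2.1, yields both the convergence theorem (Theorem 2.2) and the complexity theorem (Theorem 2.4). The algorithm, the multipliers and the order of the bound are those of [1]. One hypothesis of [1] is dropped, and the admissible range of $\epsilon$ is larger by a factor $\sqrt n$.

(b) For sufficiently small $\epsilon$, the same lemma removes $\delta$ from the exponent (Corollary 3.1). With different multipliers it gives $\mathcal O(\epsilon^{-1})$ updates, with a constant that depends on the extreme singular values of $A$ (Corollary 3.2). The order $\epsilon^{-1}$ is already known for other methods [2, 8, 12].

Section 2 describes SPA and contains the whole proof of (a). Section 3 collects extensions, none of which is used in Section 2.

**2. The smoothed penalty method and its convergence.** Let $\sigma>0$ be the smallest singular value of $A$. For $\mu,\nu>0$ define

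$$f_\mu(x)=\max_{\|u\|_\infty\le1}\Big\{u^Tx-\frac\mu2\|u\|_2^2\Big\},\qquad P_\nu(x)=\max_{\|w\|_2\le1}\Big\{w^T(Ax-b)-\frac\nu2\|w\|_2^2\Big\}.$$

Clearly $f_\mu(x)\le\|x\|_1$, and $P_\nu(x)=0$ when $Ax=b$. Taking $u=\operatorname{sign}(x)$, and $w$ of length $s$ in the direction of $Ax-b$, gives

$$f_\mu(x)\ge\|x\|_1-\frac{\mu n}2,\qquad P_\nu(x)\ge s\|Ax-b\|_2-\frac{\nu s^2}2\quad(0\le s\le1). \tag{2.1}$$

SPA is displayed in Figure 2.1.

> **Input:** positive multipliers $(\mu_k,\nu_k,\lambda_k,\epsilon_k,\tau_k)_{k\ge1}$, with $\mu_k$ nonincreasing.
>
> Set $x_0=\operatorname{argmin}\{\|x\|_2:Ax=b\}$. For $k=1,2,\dots$:
>
> 1. Set $Q_k=\lambda_kf_{\mu_k}+P_{\nu_k}$, $\ \beta_k=f_{\mu_k}(x_0)+\frac{\mu_1n}2$ and $F_k=\{x:\|x\|_2\le\beta_k\}$.
> 2. Run Nesterov's method for $Q_k$ on $F_k$, starting at $x_{k-1}$, until it yields $x_k\in F_k$ known to satisfy
>
>    (a) $Q_k(x_k)\le\inf_{\mathbb R^n}Q_k+\epsilon_k$, or (b) $\|\nabla Q_k(x_k)\|_2\le\tau_k$.

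FIG. 2.1. *The algorithm SPA of* [1]. *Test* (a) *is certified by the a priori bound* (2.2).

We quote two results of Nesterov, as [1] does. By [9, Theorem 1], $Q_k$ is convex and its gradient is Lipschitz continuous with constant

$$L_k=\frac{\lambda_k}{\mu_k}+\frac{\|A\|_2^2}{\nu_k}.$$

The gradient is $\lambda_ku+A^Tw$, where $u$ and $w$ are the maximizers above. Hence an update of Nesterov's method costs one product with $A$, one with $A^T$, and $\mathcal O(n)$ further operations.

The second result is [9, Theorem 2]. Let $Q$ be convex with $L$-Lipschitz gradient, and let $F$ be compact and convex. Started at $z\in F$ with prox function $\frac12\|x-z\|_2^2$, the method produces after $N$ updates a point $y\in F$ with

$$Q(y)-\min_FQ\le\frac{2L\operatorname{diam}(F)^2}{N(N+1)}. \tag{2.2}$$

Put $D=2\|x_0\|_1+\mu_1n$. Since $f_\mu$ does not decrease when $\mu$ decreases, the bounds on $f_\mu$ give

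$$\|x^*\|_1\le\|x_0\|_1\le\beta_1\le\beta_2\le\dots\le D/2. \tag{2.3}$$

We study the objective error and the residual,

$$g_k=\|x_k\|_1-\|x^*\|_1,\qquad r_k=\|Ax_k-b\|_2.$$

Both are controlled by

$$\Delta_k(s)=\frac{\eta_k}{\lambda_k}+\frac{\mu_kn}2+\frac{\nu_ks^2}{2\lambda_k},\qquad\text{where }\ \eta_k=\max\{\epsilon_k,\ \tau_k(\|x^*\|_1+\beta_k)\}.$$

By (2.3), $\eta_k\le\max\{\epsilon_k,D\tau_k\}$.

LEMMA 2.1. *For all $k\ge1$ and $0\le s\le1$,*

$$-\frac{\sqrt n}{\sigma}\,r_k\ \le\ g_k\ \le\ \Delta_k(s)-\frac{s}{\lambda_k}\,r_k. \tag{2.4}$$

*If moreover $\lambda_k\sqrt n/\sigma\le\theta s$ for some $\theta\in(0,1)$, then*

$$\max\Big\{|g_k|,\ \frac{s}{\lambda_k}\,r_k\Big\}\le\frac{\Delta_k(s)}{1-\theta}. \tag{2.5}$$

*Proof.* The point $\hat x=x_k-A^T(AA^T)^{-1}(Ax_k-b)$ is feasible, and $\|\hat x-x_k\|_2\le r_k/\sigma$. So $\|x^*\|_1\le\|\hat x\|_1\le\|x_k\|_1+\sqrt n\,r_k/\sigma$, which is the left inequality in (2.4).

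Either stopping test gives $Q_k(x_k)\le Q_k(x^*)+\eta_k$. This is immediate for (a). For (b), convexity gives $Q_k(x_k)-Q_k(x^*)\le\tau_k\|x_k-x^*\|_2\le\eta_k$. Therefore, by (2.1),

$$\lambda_k\Big(\|x_k\|_1-\frac{\mu_kn}2\Big)+sr_k-\frac{\nu_ks^2}2\ \le\ Q_k(x_k)\ \le\ \lambda_k\|x^*\|_1+\eta_k,$$

which is the right inequality.

For (2.5), put $v=sr_k/\lambda_k$. Then (2.4) gives $-\theta v\le g_k\le\Delta_k(s)-v$. Hence $(1-\theta)v\le\Delta_k(s)$ and $|g_k|\le\max\{v,\Delta_k(s)\}$. □

THEOREM 2.2. *Suppose that $\mu_k$, $\nu_k$, $\lambda_k$, $\epsilon_k/\lambda_k$ and $\tau_k/\lambda_k$ all tend to zero. Then $\{x_k\}$ is bounded and each of its limit points solves* (1.1). *If the solution is unique, then $x_k\to x^*$.*

*Proof.* By (2.3), $\|x_k\|_2\le D/2$. For large $k$, (2.5) applies with $s=1$ and $\theta=\frac12$, so $r_k\le2\eta_k+\lambda_k\mu_kn+\nu_k\to0$. Since $\Delta_k(0)\to0$, (2.4) with $s=0$ gives $g_k\to0$. Thus every limit point is feasible and optimal. A bounded sequence with only one limit point converges. □

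The cost of Step 2 is bounded as in [1].

LEMMA 2.3. *Step 2 ends after $N_k\le1+D\sqrt{2L_k/\epsilon_k}$ updates.*

*Proof.* By (2.3), $F_k$ contains $x_0$ and $x_{k-1}$ and has diameter at most $D$. If $x\notin F_k$, then (2.1) gives $f_{\mu_k}(x)>\beta_k-\mu_1n/2=f_{\mu_k}(x_0)$, so $Q_k(x)>Q_k(x_0)$. Hence $\min_{F_k}Q_k=\inf_{\mathbb R^n}Q_k$, and (2.2) certifies (a) once $N\ge D\sqrt{2L_k/\epsilon_k}$. □

We turn to the main theorem. Fix $\alpha,\delta\in(0,1)$ and $\kappa_0,\epsilon_0,\lambda_0>0$, and write $t_k=\alpha^{k-1}$. In closed form, the multipliers of [1, (2.23)] are

$$\mu_k=\frac{\kappa_0t_k^{1+\delta}}n,\quad \nu_k=\frac{\kappa_0t_k^{1+\delta}}{\sqrt n},\quad \lambda_k=\frac{\lambda_0t_k^{\delta}}{\sqrt n},\quad \epsilon_k=\frac{\epsilon_0t_k^{1+\delta}}{2L_k},\quad \tau_k=\frac{\epsilon_k}D, \tag{2.6}$$

and now $D=2\|x_0\|_1+\kappa_0$. Put $q=\frac32(1+\delta)$ and $C=(\lambda_0+\sqrt{\epsilon_0})/\sigma$. The constants in the bound are

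$$B=\kappa_0(1+\lambda_0)\Big(1+\frac{\lambda_0}{\sqrt{\epsilon_0}}\Big)\Big(1+\frac1{\lambda_0}+\frac{\epsilon_0}{\lambda_0^2}\Big),\qquad \Gamma=\frac1{\kappa_0}\Big(1+\frac{2(\lambda_0+\|A\|_2^2)}{\sqrt{\epsilon_0}}\Big).$$

THEOREM 2.4. *Run SPA with the multipliers* (2.6). *Let $0<\epsilon\le\kappa_0C^{-(1+\delta)/\delta}$, and set*

$$M=\max\Big\{1,\frac B\epsilon\Big\},\qquad k_\epsilon=1+\Big\lceil\frac{\ln M}{\ln(1/\alpha)}\Big\rceil.$$

*Then $x_k$ is $\epsilon$-feasible and $\epsilon$-optimal for every $k\ge k_\epsilon$. The number of Nesterov updates needed to compute $x_{k_\epsilon}$ is at most*

$$\frac{\Gamma D\sqrt n}{\alpha^q(1-\alpha^q)}\,M^q=\mathcal O\Big((2\|x_0\|_1+\kappa_0)\sqrt n\ \epsilon^{-\frac32(1+\delta)}\Big)\qquad(\epsilon\to0).$$

*Remark 2.1.*

1. This contains [1, Theorem 2.5], which assumes in addition that $\epsilon_0\le4n(\lambda_0+\|A\|_2^2)^2$ and $\epsilon<\kappa_0n^{-1/2}C^{-(1+\delta)/\delta}$.
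2. As in [1], the multipliers do not depend on $\epsilon$, and the constant in the $\mathcal O(\cdot)$ does not depend on $n$, $b$ or $\sigma$. We have not optimized this constant, and we do not claim the sample numerical values worked out in [1, Remark 2.2].

*Proof.* Write $t=t_k\le1$. Since $\eta_k=\epsilon_k$ and $L_k\ge\lambda_k/\mu_k$, substituting (2.6) gives

$$\Delta_k(s)\le\frac{\kappa_0}2\Big(\frac{\epsilon_0}{\lambda_0^2}\,t^2+t^{1+\delta}+\frac{s^2t}{\lambda_0}\Big). \tag{2.7}$$

With $\theta=\lambda_0/(\lambda_0+\sqrt{\epsilon_0})$ we have $\lambda_k\sqrt n/\sigma=\theta Ct^\delta$. So (2.5) is available whenever $Ct^\delta\le s\le1$.

Let $k\ge k_\epsilon$. Then $t^{1+\delta}\le t\le\epsilon/B\le\epsilon/\kappa_0\le C^{-(1+\delta)/\delta}$, so $Ct^\delta\le1$ and we may take $s=1$. Since $\lambda_k\le\lambda_0$, (2.5) and (2.7) give

$$\max\{|g_k|,r_k\}\le\frac{1+\lambda_0}{1-\theta}\,\Delta_k(1)\le Bt\le\epsilon.$$

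To count updates, note that for every $k\ge1$,

$$L_k\le\frac{\sqrt n\,(\lambda_0+\|A\|_2^2)}{\kappa_0\,t^{1+\delta}},\qquad \sqrt{\frac{2L_k}{\epsilon_k}}=\frac{2L_k}{\sqrt{\epsilon_0t^{1+\delta}}}.$$

Lemma 2.3 and $D\ge\kappa_0$ therefore give $N_k\le\Gamma D\sqrt n\,t_k^{-q}$. Summing the geometric series,

$$N_1+\dots+N_k\le\frac{\Gamma D\sqrt n}{1-\alpha^q}\,t_k^{-q}. \tag{2.8}$$

Since $t_{k_\epsilon}\ge\alpha/M$, the theorem follows. □

**3. Extensions of the analysis.**

**3.1. Sharper rates.** The proof above took $s=1$. A smaller $s$ reduces the last term of (2.7), which is the only one that can be of larger order than $t^{1+\delta}$.

COROLLARY 3.1. *Run SPA with the multipliers* (2.6), *let $0<\epsilon\le\kappa_0C^{-2(1+\delta)/\delta}$, and set $M=\max\{1,B/\epsilon\}$. After at most*

$$\frac{\Gamma D\sqrt n}{\alpha^q(1-\alpha^q)}\,M^{3/2}=\mathcal O\big(D\sqrt n\,\epsilon^{-3/2}\big)$$

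*updates, SPA reaches an iterate from which on all iterates are $\epsilon$-feasible and $\epsilon$-optimal.*

*Proof.* Suppose $t=t_k$ satisfies $t^{1+\delta}\le1/M$. Then $t^{1+\delta}\le\epsilon/\kappa_0$, so $C^2t^\delta\le1$. Thus $s=t^{\delta/2}$ satisfies $Ct^\delta\le s\le1$. Since $\lambda_k/s\le\lambda_0$, (2.5) and (2.7) give $\max\{|g_k|,r_k\}\le Bt^{1+\delta}\le\epsilon$. The first such $k$ has $t_k\ge\alpha M^{-1/(1+\delta)}$, and (2.8) gives the count. □

The exponent $\frac32$ comes from the choice (2.6) and can be lowered by changing it.

COROLLARY 3.2. *Run SPA with $\mu_k=t_k^2/n$, $\lambda_k=\nu_k=t_k/\sqrt n$, $\epsilon_k=t_k^3/\sqrt n$ and $\tau_k=\epsilon_k/D$, where $D=2\|x_0\|_1+1$. As $\epsilon\to0$, the iterates are $\epsilon$-feasible and $\epsilon$-optimal after $\mathcal O(D\sqrt n\,\epsilon^{-1})$ updates. The constant depends only on $\alpha$, $\sigma$ and $\|A\|_2$.*

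*Proof.* Once $t_k\le\sigma/2$, apply (2.5) with $s=2t_k/\sigma$ and $\theta=\frac12$. Since $\lambda_k/s\le\sigma/2$,

$$\max\{|g_k|,r_k\}\le\Big(1+\frac\sigma2\Big)\Big(3+\frac4{\sigma^2}\Big)t_k^2.$$

Lemma 2.3 gives $N_k\le1+D\sqrt{2n(1+\|A\|_2^2)}\;t_k^{-2}$. Sum up to the first $k$ for which $t_k\le\sigma/2$ and the displayed bound is at most $\epsilon$. □

**3.2. Bounds for individual iterates.** Section 2 bypasses the intermediate result [1, Theorem 2.4], but that result is easily recovered. Its upper bound on $g_k$ is (2.4) with $s=0$.

Its other bounds assume $\tau_k\le\sqrt{2L_k\epsilon_k}<\sigma-\lambda_k\sqrt n$. For the residual we repeat the argument of [1]. A gradient step of stepsize $1/L_k$ lowers $Q_k$ by at least $\|\nabla Q_k\|_2^2/(2L_k)$, so either test implies $\|\nabla Q_k(x_k)\|_2\le\sqrt{2L_k\epsilon_k}$. If $r_k>\nu_k$, the maximizer $w$ is a unit vector. Then $\|\nabla Q_k(x_k)\|_2\ge\sigma-\lambda_k\sqrt n$, a contradiction. So $r_k\le\nu_k$.

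The left inequality in (2.4) now gives $g_k\ge-\nu_k/\lambda_k$. This slightly improves the bound $g_k\ge-\mu_kn/2-\nu_k/\lambda_k$ obtained in [1] by duality.

**3.3. Other penalties and noisy recovery.** The proofs in Sections 2 and 3.1 use the penalty only through its convexity, its smoothness constant, the bound (2.1), and its vanishing at feasible points.

For the $\ell_1$ penalty, the maximum defining $P_\nu$ is taken over $\|w\|_\infty\le1$. This set contains the Euclidean unit ball, so those sections apply unchanged.

For the $\ell_\infty$ penalty, the maximum is taken over $\|w\|_1\le1$, and (2.1) holds for $s\le m^{-1/2}$. Theorem 2.2 follows on using $s=m^{-1/2}$ in place of $s=1$. Corollary 3.1 holds if in addition $\epsilon\le\kappa_0m^{-(1+\delta)/\delta}$, which ensures $t^{\delta/2}\le m^{-1/2}$. Each update then also requires a projection onto an $\ell_1$-ball.

For the noisy problem $\min\{\|x\|_1:\|Ax-b\|_2\le\zeta\}$, we use a smoothing different from the one in [1, Section 3]:

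$$P_\nu(x)=\max_{\|w\|_2\le1}\Big\{w^T(Ax-b)-\zeta\|w\|_2-\frac\nu2\|w\|_2^2\Big\}.$$

It vanishes at feasible points and has the same smoothness constant [9, Theorem 1]. It satisfies (2.1) with the residual $\max\{0,\|Ax-b\|_2-\zeta\}$. In the definition of $\hat x$, replace $b$ by the point of $\{y:\|y-b\|_2\le\zeta\}$ nearest to $Ax_k$. Sections 2 and 3.1 then hold for this residual, with the same proofs.

**4. Conclusion.** The convergence and complexity theorems for SPA both follow from the two-sided inequality (2.4). Its right side comes from the stopping test, and its left side from one projection, which occurs only in the analysis. The slope $s$ is likewise only a device of the proof. Taking $s=1$ gives the theorem of [1], and letting $s$ decrease gives the sharper rates for small $\epsilon$.

REFERENCES

[1] N. S. Aybat and G. Iyengar, *A first-order smoothed penalty method for compressed sensing*, SIAM J. Optim., 21 (2011), pp. 287–313. Statement numbers refer to the preprint version.

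[2] N. S. Aybat and G. Iyengar, *A first-order augmented Lagrangian method for compressed sensing*, SIAM J. Optim., 22 (2012), pp. 429–459.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[4] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[5] E. Candès, J. Romberg, and T. Tao, *Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information*, IEEE Trans. Inform. Theory, 52 (2006), pp. 489–509.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] D. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory, 52 (2006), pp. 1289–1306.

[8] I. Necoara, A. Patrascu, and F. Glineur, *Complexity of first order inexact Lagrangian and penalty methods for conic convex programming*, arXiv:1506.05320, 2015.

[9] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

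[10] T. Tatarenko and A. Nedić, *A smooth inexact penalty reformulation of convex problems with linear constraints*, arXiv:1808.07749, 2018.

[11] Q. Tran-Dinh, *Proximal alternating penalty algorithms for nonsmooth constrained convex optimization*, arXiv:1711.01367, 2017.

[12] Q. Tran-Dinh, O. Fercoq, and V. Cevher, *A smooth primal-dual optimization framework for nonsmooth composite convex minimization*, arXiv:1507.06243, 2015.

[13] S. Zuo, Q. Lin, W. Liu, and Y. Xu, *First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization*, arXiv:2611.19887, 2026.
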